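\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Ls}{L^{\star}}
\newcommand{\rs}{r^{\star}}

\title{A Short Proof of the Optimal Online Bookmaking Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{online bookmaking}, a bookmaker posts odds on $K$ outcomes for $T$ rounds, an adversarial gambler bets at those odds, and the outcome is revealed at the end. Tal and Sabag (2025) proved that the optimal worst-case loss is the largest root of an explicit polynomial. We give a short elementary proof of their theorem in its general form, which allows arbitrary previously committed payouts and specifies the optimal odds. The polynomial is $(1-\frac{d}{dx})^T x^K$, and each round of the game accounts for one factor of $1-\frac{d}{dx}$. A single induction, using only convexity and the intermediate value theorem, produces the loss, the odds and their uniqueness together. The Hermite-polynomial asymptotics of the regret then follow from a generating function.
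\end{abstract}

\section{Introduction}

A bookmaker who accepts many bets on one event can limit its exposure by moving the odds as the money arrives. \citet{bos} modeled this task as a game with $T$ rounds and $K$ outcomes. In round $t$ the bookmaker picks a probability vector $r_t$ and offers to pay $1/(\Gamma r_t(k))$ per unit staked on outcome $k$, where $\Gamma\ge1$ is a fixed \emph{overround}. The gambler then splits one unit of money according to a probability vector $q_t$. If outcome $k$ occurs, the bookmaker owes $\Gamma^{-1}\sum_t q_t(k)/r_t(k)$. The \emph{optimal bookmaking loss} $\Ls_{T,K}$ is the best bound on $\max_k\sum_t q_t(k)/r_t(k)$ that the bookmaker can guarantee. It can therefore secure a profit whenever $\Gamma>\Ls_{T,K}/T$.

\citet{bos} showed that $\Ls_{T,2}=T+\sqrt T$. \citet{ts} solved the game for every $K$ and from every intermediate position, and theirs is the only general proof we know of. It has two stages. The first shows that a unique optimal action exists and equalizes the gambler's pure bets. This uses Berge's maximum theorem, strict monotonicity of the value function and perturbation arguments. The second studies the resulting payout vectors, which form the \emph{Bellman--Pareto frontier}, through nested inductions and identities for elementary symmetric polynomials.

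We avoid both stages by writing down the equalizing action directly. Suppose that the value of the game with one round fewer is the largest root of a polynomial that is affine in each committed payout. Then the price of an outcome that brings this value to a given level $x$ solves a linear equation. These prices add up to $f'(x)/f(x)$, where $f$ is the polynomial at the current position. They must add up to one, so the right level is a root of $f-f'$.

Several ingredients come from earlier work. The value function, the equalization principle and the statements of Theorems~\ref{thm:loss}--\ref{thm:opp} are due to \citet{ts}, who also obtain equivalents of the identities in Lemma~\ref{lem:identities} by manipulating coefficients. Averaging strategies by convexity of $1/x$ is the idea of \citet[Theorem~2]{bos}, and it is also used by \citet{ts}. The operator $1-\frac{d}{dx}$ and the ratio $f'/f$ are central to the barrier method for spectral sparsification of \citet[Section~3]{bss} and to the interlacing method of \citet{mss}. There the operator describes the average effect of a rank-one update on a characteristic polynomial, and its iterates give Laguerre polynomials. Our level-crossing step resembles the continuity argument in \citet[Lemma~3.3]{bss}. No result of these four papers is assumed below.

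\paragraph{Contributions}
The theorems are known, and our contribution is their proof.
\begin{itemize}
\item We identify the bookmaking polynomial as a power of $1-\frac{d}{dx}$ applied to a product of linear factors. The two algebraic identities that we need are then immediate.
\item We obtain the optimal loss, the optimal odds, their uniqueness and the equalization property from one induction. It needs no compactness argument, no strict monotonicity lemma and no description of the frontier.
\item We derive the asymptotic regret from a generating function, in place of identities for Stirling numbers.
\end{itemize}

\paragraph{Paper Structure}
Section~\ref{sec:setting} defines the game and Section~\ref{sec:results} states the theorems. The main argument is in Section~\ref{sec:nash}, and Section~\ref{sec:mainproofs} translates it into the stated formulas. Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:regret} treats the regret.

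\section{Problem Setting}\label{sec:setting}

\subsection{Preliminaries}

\paragraph{Notation}
Throughout, $K\ge1$ and $[K]=\{1,\dots,K\}$. We write $\Delta$ for the set of probability vectors in $\R^K$, and $\Delta_+$ for those whose entries are all positive. The unit vectors are $\e_1,\dots,\e_K$, and $\one$ is the all-ones vector. Deleting entry $k$ of a vector $s$ gives $s^{\setminus k}$, and $q\oslash r$ is the entrywise quotient. The $m$-th elementary symmetric polynomial in the entries of $s$ is $\sigma_m(s)$, with $\sigma_0=1$. Falling and rising factorials are written $a^{\underline m}=a(a-1)\cdots(a-m+1)$ and $a^{\overline m}=a(a+1)\cdots(a+m-1)$. Empty products equal one. Finally, $\partial=\frac{d}{dx}$.

\subsection{Problem Formulation}

A \emph{strategy} $\Psi$ for $T$ rounds assigns an action $r_t=\Psi_t(q_1,\dots,q_{t-1})\in\Delta_+$ to each $t\in[T]$ and each sequence of earlier bets in $\Delta$. The optimal bookmaking loss is
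\[
\Ls_{T,K}=\inf_{\Psi}\ \sup_{q_1,\dots,q_T\in\Delta}\ \max_{k\in[K]}\ \sum_{t=1}^T\frac{q_t(k)}{r_t(k)} .
\]
Letting $\Psi_t$ depend on past actions as well would change nothing, since the past bets determine them. Nor is anything lost by excluding actions with a zero entry, since a bet on that entry makes the loss infinite. A bet is \emph{decisive} if it is one of the vectors $\e_k$.

\subsection{Opportunistic Bookmaking Strategy}

Partway through the game, the bookmaker already owes some amount $s(k)$ on each outcome $k$. We allow any \emph{state} $s\in\R^K$. With $H\ge0$ rounds left, the loss of a strategy and the \emph{optimal opportunistic loss} are
\begin{equation}\label{eq:loss}
\ell_H(s,\Psi)=\sup_{q_1,\dots,q_H\in\Delta}\ \max_{k\in[K]}\Bigl(s(k)+\sum_{h=1}^H\frac{q_h(k)}{r_h(k)}\Bigr),
\qquad
\Ls_{H,K}(s)=\inf_\Psi\ell_H(s,\Psi).
\end{equation}
Thus $\Ls_{T,K}=\Ls_{T,K}(0)$. A strategy is \emph{opportunistically optimal at any time} if, after every sequence of bets, its continuation attains $\Ls_{H,K}(s)$ for the current state $s$ and the remaining horizon $H$.

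\section{Main Results}\label{sec:results}

We reprove the three main theorems of \citet{ts}. The first gives the value of the game.

\begin{maintheorem}[The Optimal Bookmaking Loss]\label{thm:loss}
For all $T,K\ge1$, the loss $\Ls_{T,K}$ is the largest root of
\[
\Pol_{T,K}(x)=(1-\partial)^T x^K=\sum_{m=0}^K\binom Km(-T)^{\overline{K-m}}\,x^m .
\]
\end{maintheorem}

For instance, $\Pol_{T,2}(x)=(x-T)^2-T$, which gives the binary value $T+\sqrt T$. The second theorem describes the \emph{regret} $R_{T,K}=\Ls_{T,K}-T$ for large $T$. Let $\varphi$ be the standard normal density, and let $\He_K=(-1)^K\varphi^{(K)}/\varphi$ be the $K$-th Hermite polynomial.

\begin{maintheorem}[The Asymptotic Regret Factor]\label{thm:regret}
For each $K\ge1$, the limit $\beta_K=\lim_{T\to\infty}R_{T,K}/\sqrt T$ exists and is the largest root of $\He_K$. In particular, $\beta_K=2\sqrt K+o(\sqrt K)$.
\end{maintheorem}

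\subsection{The Opportunistically Optimal Bookmaking Strategy}

For $H\ge0$ and a vector $s$ of any length, define the monic polynomial
\begin{equation}\label{eq:F}
\F_{H,s}(x)=(1-\partial)^H\prod_k\bigl(x-s(k)\bigr).
\end{equation}
For a vector $v$ of length $K$, put $\D_{H,K}(v)=\sum_{m=0}^K(-H)^{\overline{K-m}}\sigma_m(v)$, with $\D_{H,0}=1$.

\begin{maintheorem}[Optimal Opportunistic Bookmaking: Loss and Algorithm]\label{thm:opp}
Let $H,K\ge1$ and $s\in\R^K$. Then $\Ls_{H,K}(s)$ is the largest real root of $\F_{H,s}$. With $v=\Ls_{H,K}(s)\one-s$, the unique optimal first action is
\begin{equation}\label{eq:odds}
\rs(k)=\frac{\D_{H-1,K-1}(v^{\setminus k})}{\D_{H-1,K}(v)},\qquad k\in[K].
\end{equation}
Algorithm~1 is opportunistically optimal at any time.
\end{maintheorem}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} \citep{ts}. Start with $s=0$. For $t=1,\dots,T$, put $H=T-t+1$ and do the following.
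\begin{enumerate}
\item If $t=1$ or $q_{t-1}$ was not decisive, set $L$ to the largest real root of $\F_{H,s}$. Otherwise keep $L$.
\item With $v=L\one-s$, play the probability vector $r_t$ with $r_t(k)\propto\D_{H-1,K-1}(v^{\setminus k})$.
\item Observe $q_t$ and replace $s$ by $s+q_t\oslash r_t$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{remark}\label{rem:same}
The polynomial \eqref{eq:F} is the one that \citet{ts} define by its coefficients. For $s\in\R^K$,
\begin{equation}\label{eq:same}
\F_{H,s}(x)=\D_{H,K}(x\one-s)
=\sum_{m=0}^K(-1)^m\Bigl(\sum_{n=0}^m H^{\underline{m-n}}\binom{K-n}{m-n}\sigma_n(s)\Bigr)x^{K-m}.
\end{equation}
Moreover, all its roots are real, so ``largest root'' and ``largest real root'' mean the same thing. Both facts are checked in Section~\ref{sec:mainproofs}. The induction does not use them.
\end{remark}

\section{Proofs and Key Ideas}\label{sec:proofs}

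\subsection{Nash Equilibrium of the Game}\label{sec:nash}

Fix $K$, and write $\V_H(s)=\Ls_{H,K}(s)$ for the \emph{value function}. Payouts are nonnegative, and uniform actions cost at most $K$ per round. Hence
\begin{equation}\label{eq:bounds}
\max_k s(k)\le \V_H(s)\le\max_k s(k)+HK .
\end{equation}
For $H\ge1$, a strategy consists of a first action $r$ and an $(H-1)$-round strategy for each first bet $q$. These continuations can be chosen independently, each within $\varepsilon$ of optimal. This gives the Bellman equation
\begin{equation}\label{eq:bellman}
\V_H(s)=\inf_{r\in\Delta_+}\ \sup_{q\in\Delta}\ \V_{H-1}(s+q\oslash r),
\end{equation}
in which the supremum is the infimum of the losses of the strategies that open with $r$. The following theorem solves this equation.

\begin{theorem}[Value and Equilibrium]\label{thm:key}
For every $H\ge0$ and $s\in\R^K$, the value $\V_H(s)$ is the largest real root $\lambda$ of $\F_{H,s}$. If $H\ge1$, the infimum in \eqref{eq:bellman} is attained at exactly one action,
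\begin{equation}\label{eq:rstar}
\rs(k)=\frac{\F_{H-1,s^{\setminus k}}(\lambda)}{\F_{H-1,s}(\lambda)},
\end{equation}
and this action equalizes the decisive bets:
\begin{equation}\label{eq:equal}
\V_{H-1}\bigl(s+\e_k/\rs(k)\bigr)=\lambda\qquad\text{for all }k\in[K].
\end{equation}
\end{theorem}

We need one fact about the game and one about the polynomials.

\begin{lemma}[Convexity]\label{lem:convex}
Each $\V_H$ is convex and continuous on $\R^K$. In particular, for every $r$ the supremum in \eqref{eq:bellman} is attained at a decisive bet.
\end{lemma}

\begin{proof}
Strategies form a convex set under pointwise averaging. For fixed bets and a fixed $k$, the expression in parentheses in \eqref{eq:loss} is jointly convex in $(s,\Psi)$, because $1/x$ is convex for $x>0$. So its supremum $\ell_H(s,\Psi)$ is jointly convex, and $\V_H(s)=\inf_\Psi\ell_H(s,\Psi)$ is convex in $s$. It is finite by \eqref{eq:bounds}, and hence continuous. Finally, the convex function $q\mapsto\V_{H-1}(s+q\oslash r)$ attains its maximum over $\Delta$ at a vertex.
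\end{proof}

\begin{lemma}[Two Identities]\label{lem:identities}
For $H\ge0$, $s\in\R^K$, $k\in[K]$ and $a\in\R$,
\[
\F_{H,s+a\e_k}=\F_{H,s}-a\,\F_{H,s^{\setminus k}},
\qquad
\F_{H,s}'=\sum_{j=1}^K\F_{H,s^{\setminus j}} .
\]
\end{lemma}

\begin{proof}
For $H=0$ these are the distributive law and the product rule. Now apply $(1-\partial)^H$, which is linear and commutes with $\partial$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
We use induction on $H$. For $H=0$, both the value and the largest root equal $\max_k s(k)$. Let $H\ge1$, and assume that the root formula holds for horizon $H-1$ at every state. Fix $s$, and put $f=\F_{H-1,s}$ and $\mu=\V_{H-1}(s)$. Then $\mu$ is the largest real root of $f$, and $\F_{H,s}=f-f'$.

\medskip\noindent\emph{Step 1: the candidate.}
On $(\mu,\infty)$, the ratio $f'/f$ is continuous. It tends to $+\infty$ as $x\downarrow\mu$ and to $0$ as $x\to\infty$, so it equals $1$ somewhere. Hence $f-f'$ has a largest real root $\lambda$, and $\lambda>\mu$. In particular $f(\lambda)\neq0$, and we may define $\rs$ by \eqref{eq:rstar}. By Lemma~\ref{lem:identities},
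\[
\sum_k\rs(k)=\frac{f'(\lambda)}{f(\lambda)}=1 .
\]

\noindent\emph{Step 2: one crossing for each outcome.}
Fix $k$, and let $g(a)=\V_{H-1}(s+a\e_k)$ for $a\ge0$. This function is continuous by Lemma~\ref{lem:convex}. It starts at $g(0)=\mu<\lambda$ and tends to infinity by \eqref{eq:bounds}. So $g(a)=\lambda$ for some $a>0$. For any such $a$, the induction hypothesis at the state $s+a\e_k$ and Lemma~\ref{lem:identities} give
\[
0=\F_{H-1,s+a\e_k}(\lambda)=f(\lambda)\bigl(1-a\,\rs(k)\bigr).
\]
Thus $\rs(k)>0$, and $a=1/\rs(k)$ is the only solution of $g(a)=\lambda$. This shows that $\rs\in\Delta_+$ and proves \eqref{eq:equal}. Beyond this solution, the continuous function $g-\lambda$ has no zero and is eventually positive, so
\begin{equation}\label{eq:strict}
\V_{H-1}(s+a\e_k)>\lambda\qquad\text{for all }a>1/\rs(k).
\end{equation}

\noindent\emph{Step 3: optimality.}
For $r=\rs$, the supremum in \eqref{eq:bellman} equals $\lambda$, by \eqref{eq:equal} and Lemma~\ref{lem:convex}. Any other $r\in\Delta_+$ has $r(k)<\rs(k)$ for some $k$, since both vectors sum to one. The bet $q=\e_k$ then makes the supremum larger than $\lambda$, by \eqref{eq:strict}. Hence $\V_H(s)=\lambda$, and $\rs$ is the only minimizer.
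\end{proof}

\begin{remark}
Lemma~\ref{lem:identities} also explains the link with rank-one updates. For \emph{every} action $r\in\Delta_+$, it gives
\[
\sum_k r(k)\,\F_{H-1,\,s+\e_k/r(k)}=\F_{H,s}.
\]
So if the gambler stakes everything on $k$ with probability $r(k)$, no choice of odds can change the expected polynomial. This is a diagonal version of the averaging identity in \citet[Section~3.1]{bss} and \citet[Lemma~3.1]{mss}.
\end{remark}

\subsection{Proofs of Main Results}\label{sec:mainproofs}

\begin{proof}[Proof of Remark~\ref{rem:same}]
The binomial theorem gives
\[
(1-\partial)^H=\sum_{j\ge0}(-1)^jH^{\underline j}\,\frac{\partial^j}{j!}=\sum_{j\ge0}(-H)^{\overline j}\,\frac{\partial^j}{j!}.
\]
For $j\le K$, the operator $\partial^j/j!$ sends $\prod_k(x-s(k))$ to $\sigma_{K-j}(x\one-s)$, and for $j>K$ it sends it to zero. This is the first equality in \eqref{eq:same}. For the second, write the product as $\sum_n(-1)^n\sigma_n(s)x^{K-n}$, use $\partial^jx^{K-n}/j!=\binom{K-n}{j}x^{K-n-j}$, and put $m=n+j$.

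If a real polynomial $f$ of degree $K$ has only real roots, then $f-f'=-e^x(e^{-x}f)'$ has at least $K-1$ real roots, counted with multiplicity, by Rolle's theorem. Its remaining root must then be real too. Induction on $H$ shows that $\F_{H,s}$ has only real roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opp}]
The root formula and uniqueness are in Theorem~\ref{thm:key}, and \eqref{eq:same} turns \eqref{eq:rstar} into \eqref{eq:odds}.

In Algorithm~1, induction on $t$ shows that $L=\V_H(s)$ after step~1, and therefore that step~2 plays $\rs$. Indeed, if $L$ was just recomputed, this is the root formula. Otherwise the previous bet was decisive, and by \eqref{eq:equal} it left the value unchanged. Since $\rs$ attains the infimum in \eqref{eq:bellman}, the value never increases from one round to the next, whatever the bets. At the end of the game it equals the realized loss $\V_0(s)=\max_k s(k)$. So from any position the algorithm's final loss is at most the value of that position. The same argument applies from an arbitrary initial state.
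\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Take $s=0$ and $H=T$ in Theorem~\ref{thm:key}. Then $\F_{T,0}=(1-\partial)^Tx^K$, and its expansion follows from \eqref{eq:same} and $\sigma_m(x\one)=\binom Kmx^m$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The exact solution of online bookmaking rests on two properties. The value function is convex, so only decisive bets matter. The polynomial is affine in each committed payout, so the equalizing prices solve linear equations. Requiring these prices to sum to one replaces $f$ by $f-f'$, and repeating this once per round gives the theorem of \citet{ts}. It would be interesting to know which other repeated games with vector payoffs can be solved by such a recursion.

\appendix

\section{Proof of Theorem~\ref{thm:regret} (The Asymptotic Regret Factor)}\label{app:regret}

We use two classical facts: $\He_K$ has $K$ distinct real roots, and the largest of them is $2\sqrt K+o(\sqrt K)$ as $K\to\infty$. See \citet[Sections~3.3 and~6.32]{sze}, whose normalization is $H_K(x)=2^{K/2}\He_K(\sqrt2\,x)$.

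\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $Q_{T,K}(y)=T^{-K/2}\,\Pol_{T,K}(T+\sqrt T\,y)$. This polynomial is monic of degree $K$, and by Theorem~\ref{thm:loss} its largest root is $R_{T,K}/\sqrt T$. Applying $(1-\partial)^T$ to $e^{xz}$ gives the identity of formal power series
\[
\sum_{K\ge0}\Pol_{T,K}(x)\frac{z^K}{K!}=(1-z)^Te^{xz},
\]
where $\Pol_{T,0}=1$. Substitute $x=T+\sqrt T\,y$ and $z=u/\sqrt T$, and expand $T\log(1-z)$:
\[
\sum_{K\ge0}Q_{T,K}(y)\frac{u^K}{K!}
=\exp\Bigl(yu-\frac{u^2}{2}-\sum_{j\ge3}T^{1-j/2}\,\frac{u^j}{j}\Bigr).
\]
On the right, the coefficient of $u^K$ is a polynomial in $y$ and $T^{-1/2}$. Setting $T^{-1/2}=0$ leaves the corresponding coefficient of
\[
e^{yu-u^2/2}=\frac{\varphi(y-u)}{\varphi(y)}=\sum_{K\ge0}\He_K(y)\frac{u^K}{K!}.
\]
Hence $Q_{T,K}\to\He_K$ coefficientwise as $T\to\infty$.

Take arbitrarily short disjoint intervals centered at the $K$ simple roots of $\He_K$. For large $T$, the polynomial $Q_{T,K}$ changes sign on each of them, which accounts for all of its $K$ roots. Its largest root therefore converges to the largest root of $\He_K$. The estimate for $\beta_K$ is the second classical fact above.
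\end{proof}

The explicit bounds on $\beta_K$ that \citet{ts} quote from \citet{kra} are bounds on this Hermite root, so they apply unchanged.

\end{document}
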